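# Optimal clustering of extreme value indices in large panels with unknown tail heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well $N$ heavy-tailed series, each with $T$ independent observations, can be grouped by their extreme value indices (EVIs) when every series approaches its Pareto limit at its own unknown speed. We consider boundedly many groups whose log-EVIs are separated by gaps of a common order that tends to zero, and we allow weak cross-sectional dependence. From bounds on the $N$ second-order terms we compute an explicit exponent $\mathcal E$. If $\mathcal E\to\infty$, $\limsup\mathcal E/\log N<1$ and two groups have more than $Ne^{-\mathcal E}$ members, then the minimax number of misclassified units is $Ne^{-(1+o(1))\mathcal E}$. We also obtain the sharp threshold for recovering all memberships. One procedure attains both limits, given only the order of magnitude of the gaps, while the lower bounds hold even for an oracle that knows all $N$ distributions up to their labels. Ranking the units cannot achieve this. For any $\epsilon>0$, we construct two panels in which our procedure makes no error, while every unit-wise statistic misorders $N^{3/4-\epsilon}$ units in at least one of them, with probability tending to one.

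***Keywords*:** extreme value index, clustering, minimax misclassification rate, threshold selection, large panels

## 1 Introduction

Tail observations are scarce, so it is attractive to pool series that share an extreme value index (EVI). One must first find out which series do. Wang, Cai, Lin and Schaumburg (2025) rank the Hill estimates of a large panel and cut the ranking into segments by least squares. They establish consistency under the assumptions that the ranking is correct and that the number of groups is known. Their simulations show that units with different second-order behavior favor different thresholds. They leave open how to choose thresholds unit by unit and how to justify a choice of the number of groups.

In this paper, we determine when the groups can be identified at all, and how many errors are unavoidable when they cannot. Each unit has its own unknown envelope, which bounds its deviation from a Pareto tail. We work with boundedly many groups whose gaps are of a common order and shrink to zero. For fixed power-law envelopes and $T/\log N\to\infty$, this is the regime in which the boundary of recoverability lies.

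Theorem 1 gives the exact exponent of the minimax number of misclassified units. Theorem 2 gives the threshold for exact recovery, with its constant. Both are attained without knowledge of the envelopes or of the number of groups. Thus $N$ unknown second-order functions cost nothing in the exponent, relative to an oracle that is given the unlabeled list of all distributions. Theorem 3 shows that no ranking of unit-wise estimates has this property, whatever threshold rule or bias correction it uses.

The idea is to give two parts of each sample different tasks. The top order statistics are noisy but nearly unbiased. The rest of the Hill plot is precise, but its bias is unknown. We use the latter only to find units that look alike, and let these units vote with their top order statistics. The noise in a vote is independent of the rest of the plot. As a result, the vote does about as well as the best classifier of discretized Hill plots chosen in hindsight.

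The closest work on clustering is that of Chen, Oesting and Zhou (2025). They recover an unknown number of groups under a uniform first-order condition and arbitrary cross-sectional dependence. These assumptions are weaker than ours, but their sufficient condition needs relative gaps of order at least $\log N/\log T$. For second-order parameter $-r$, our threshold has order $(\log N/T)^{r/(2r+1)}$. Chen and Zhou (2024) analyze the largest of many Hill estimation errors at thresholds where the bias is negligible. Other grouping methods are proposed by de Carvalho et al. (2023), Dupuis et al. (2023) and Yoshida et al. (2026). For a single sample, Hall and Welsh (1984) find the optimal rate, and Drees (2001) obtains minimax bounds from a white noise approximation, which motivates our distance between units. Carpentier and Kim (2015) and Boucheron and Thomas (2015) show that adaptation in a single sample has a price.

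We also borrow ideas from other fields. Misclassification exponents for mixtures with one distribution per group are studied by Lu and Zhou (2016) and Dreveton et al. (2024). Regressing one part of a unit's data on another is an empirical Bayes device (Ignatiadis et al., 2023), and it is related to co-training (Blum and Mitchell, 1998). The obstruction in Theorem 3 resembles the between-class modulus of Cai and Low (2005).

Section 2 presents the model, the procedure and the main theorems. Section 3 contains examples and consequences, and Section 4 concludes. The main results are proved in Appendix A and the lemmas in Appendix B.

## 2 The voting framework and asymptotic theory

Unit $i=1,\dots,N$ has a record $\boldsymbol Z_i=(Z_{i,1},\dots,Z_{i,T})$. Limits are taken as $N\to\infty$, and every quantity not declared fixed may depend on $N$.

An *envelope* is a nondecreasing function $a:(0,1)\to[0,\infty]$ with $a(0+)=0$. Let $\mathcal F(\theta,a)$ be the set of distributions $F$ on $(0,\infty)$ whose tail quantile function $U(x)=F^{-1}(1-1/x)$ satisfies
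$$
\log\frac{U(1/u)}{U(1/v)}=\int_u^v e^{p(s)}\frac{ds}{s},\qquad 0<u<v<1, \tag{2.1}
$$
for a real function $p$ with $|p(s)-\theta|\le a(s)$. This is a von Mises condition. The EVI is $\gamma=e^\theta$, the local EVI at tail probability $s$ is $e^{p(s)}$, and the scale is unrestricted.

**Assumption 1** (Heavy-tailed data). *The entries of $\boldsymbol Z_i$ are i.i.d. with distribution $F_i\in\mathcal F(\theta_i,a_i)$. For a fixed $\lambda\in(0,1)$, we have $a_i(\lambda s)\le a_i(s)/2$ for all $i$ and $s$.*

This covers $a_i(s)=A_is^{r_i}$ with arbitrary $A_i$ and with $r_i$ bounded away from zero, where $-r_i$ plays the role of the second-order parameter. It also covers tails that are exactly Pareto beyond a unit-specific threshold, with $a_i=\infty$ before it.

**Assumption 2** (Groups). *The $\theta_i$ take $G\ge2$ distinct values $\vartheta_1<\dots<\vartheta_G$. The smallest gap $\Delta$ tends to zero, and $\vartheta_G-\vartheta_1\le B\Delta$ for a fixed $B\ge1$.*

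**Assumption 3** (Cross-sectional dependence). *There is a $D\ge1$ with $\log D=o(\sqrt{\log N})$ such that $\operatorname{Var}\sum_i g_i(\boldsymbol Z_i)\le D\sum_i\operatorname{Var}g_i(\boldsymbol Z_i)$ for all bounded measurable $g_i$.*

Assumption 3 holds, for example, if each record is pairwise independent of all but $D-1$ others. The loss $L$ of an estimated partition is the smallest number of units that must be deleted for it to agree with the true partition. We call $L$ the number of misclassified units.

### 2.1 Clustering by voting

The only input is a resolution $\delta$ with
$$
\Delta/B\le\delta\le\Delta. \tag{2.2}
$$
Section 3.3 gives a data-driven choice. Let $Z_{i,(1)}\ge\dots\ge Z_{i,(T)}$ be the ordered record. For $0\le k'<k''<T$, put
$$
X_i(k',k'')=\log\Big(\frac1{k''-k'}\sum_{n=k'+1}^{k''}n\log\frac{Z_{i,(n)}}{Z_{i,(n+1)}}\Big).
$$
Then $X_i(0,k)$ is the logarithm of the Hill (1975) estimator. We use the two *depths* $k^{(1)}=\lceil\delta^{-2}\rceil$ and $k^{(2)}=\lceil\delta^{-2}\sqrt{\log N}\rceil$, capped at $T-1$ if necessary.

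**Step 1 (Forming cells).** Let $w=\lceil\log\log N\rceil$ and $\mathcal K=\{\lceil(1+1/w)^n\delta^{-2}\rceil:n=0,\dots,w^3\}$. The *signature* of unit $i$ at depth $k$ is the list of residues
$$
\lfloor wX_i(k',k'')/\delta\rfloor \bmod w^2,\qquad k',k''\in\mathcal K,\quad k\le k'<k''<T.
$$
Units with the same signature form a *cell*. The reduction modulo $w^2$ bounds the number of signatures by $M=w^{2w^6}$, and $\log M=o(\sqrt{\log N})$.

**Step 2 (Voting).** The *vote* of a cell at depth $k$ is the median of $X_j(0,k)$ over its members. Let $\tilde\theta_i$ be the vote of the cell of unit $i$ at depth $k^{(1)}$ if that cell has at least $N^{1/4}$ members. Otherwise, use the vote of its cell at depth $k^{(2)}$.

**Step 3 (Segmenting).** Choose a closed interval of length $\delta/5$ that contains as many unassigned $\tilde\theta_i$ as possible. Widen it by $\delta/5$ on each side, and declare the unassigned units in the widened interval a cluster. Repeat until all units are assigned.

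We write $\hat L$ for the loss of this procedure.

### 2.2 Asymptotic theory

We first state the property of the vote that replaces threshold selection. Put $V_{i,n}=1-F_i(Z_{i,(n)})$, and call unit $i$ *biased at depth $k$* if $a_i(V_{i,k+1})>\delta/20$.

**Lemma 1.** *Let Assumptions 1 and 3 hold, let $\delta\to0$, and let $k$ be one of the two depths, not affected by the cap. With probability tending to one, the following holds simultaneously for all sets $\mathcal X$ of units. If $\mathcal X$ contains the biased units, and units outside $\mathcal X$ that share a cell have the same EVI, then at most $100|\mathcal X|$ units $i$ receive a vote farther than $\delta/10$ from $\theta_i$. At depth $k^{(1)}$, only cells with at least $N^{1/4}$ members are counted.*

The difficulty of telling two units apart is measured by
$$
d_{ij}^2=T\int_0^1\big(|\theta_i-\theta_j|-a_i(s)-a_j(s)\big)_+^2\,ds. \tag{2.3}
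$$
Call nonempty sets of units $I,J$ *opposing* if $I$ lies in one group and $J$ in another, and put $d(I,J)=\max_{i\in I,j\in J}d_{ij}$. For $|I|\ge Ne^{-E}$, let
$$
z_E(I)=\sqrt{2\log(|I|e^E/N)}.
$$
Roughly $Ne^{-E}$ out of $|I|$ standard normal variables exceed this level. The *exponent* of the panel is
$$
\mathcal E=\min\big\{E:\ d(I,J)\le z_E(I)+z_E(J)\text{ for some opposing }I,J\text{ with }|I|,|J|\ge Ne^{-E}\big\}. \tag{2.4}
$$
It depends only on $T$ and the unlabeled list of pairs $(\theta_i,a_i)$.

Our lower bounds concern the *oracle experiment*. In it, the records are independent and are presented in uniformly random order. The statistician knows the entire list $(\theta_i,a_i,F_i)_{i\le N}$, but not the order.

**Theorem 1** (Optimal misclassification exponent). *Let Assumptions 1 and 2 hold, let $E\to\infty$, and fix $\epsilon>0$.*

*(a) Suppose that $E\le\mathcal E$ and that at least two groups have more than $Ne^{-E}$ members. Under Assumption 3 and (2.2),*
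$$P\big(\hat L\le Ne^{-(1-\epsilon)E}\big)\to1.$$

*(b) Suppose that $E\ge\mathcal E$ and $\limsup E/\log N<1$. There are $F_i\in\mathcal F(\theta_i,a_i)$ such that every procedure in the oracle experiment satisfies*
$$P\big(L\ge Ne^{-(1+\epsilon)E}\big)\to1.$$

The bounds match at $E=\mathcal E$. The size condition in (a) excludes only a degenerate case: if it fails, placing all units in one cluster gives $L\le GNe^{-E}$.

Exact recovery is governed by the *margin*
$$
\mathcal M=\min_{I,J\text{ opposing}}\Big\{d(I,J)-\sqrt{2\log|I|}-\sqrt{2\log|J|}\Big\}.
$$

**Theorem 2** (Threshold for exact recovery). *Let Assumptions 1 and 2 hold.*

*(a) If $\liminf\mathcal M/\sqrt{\log N}>0$, then $P(\hat L=0)\to1$ under Assumption 3 and (2.2).*

*(b) If $\limsup\mathcal M/\sqrt{\log N}<0$, there are $F_i\in\mathcal F(\theta_i,a_i)$ such that $P(L=0)\to0$ for every procedure in the oracle experiment.*

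Group sizes are unrestricted in Theorem 2. In case (a), the number of clusters equals $G$ with probability tending to one. Moreover, any limit theorem for a group estimator computed from the true groups also holds for the estimated groups.

## 3 Examples and consequences

### 3.1 Accuracy in two benchmark panels

(i) *A common envelope.* Let $a_i(s)=As^r$ with $2A\ge\Delta$, and let every group have at least $\pi N$ members, for a fixed $\pi>0$. The smallest distance between groups satisfies
$$
d^2=c_rT\Delta^2\Big(\frac{\Delta}{2A}\Big)^{1/r},\qquad c_r=\int_0^1(1-y^r)^2dy=\frac{2r^2}{(r+1)(2r+1)}.
$$
Using $z_E\le\sqrt{2E}$, and taking whole groups in (2.4), we find
$$
d^2/8\le\mathcal E\le d^2/8+\log(1/\pi). \tag{3.1}
$$
For fixed $A,r$ and $T/\log N\to\infty$, the critical gap for exact recovery is therefore
$$
\Delta^*=\Big(\frac{8(2A)^{1/r}\log N}{c_rT}\Big)^{r/(2r+1)}.
$$

(ii) *A few poor units.* Take two groups of equal size, with $T\Delta^2\ge9\log N$. In each group, $\lfloor N^\alpha\rfloor$ units have envelope $0$ for $s<k_0/T$ and $\infty$ otherwise, where $0\le\alpha<1$ and $k_0<T$. The other units are exactly Pareto. Then $d(I,J)=\Delta\sqrt{k_0}$ if one of the two sets contains only poor units, and $d(I,J)=\Delta\sqrt T$ otherwise. By Theorem 2, the threshold is
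$$
k_0\Delta^2=2(1+\sqrt\alpha)^2\log N.
$$
A single unidentified poor unit per group thus already requires $k_0\Delta^2$ to reach $2\log N$.

### 3.2 Performance of rankings

Any estimator computed from one record, including its threshold rule and bias correction, is a measurable function $\tau:(0,\infty)^T\to\mathbb R$. We allow $\tau$ to depend on $N$ and on the true group EVIs.

**Theorem 3** (Rankings cannot adapt). *Take two groups of equal size, with $\Delta\to0$ and $T\Delta^2/\log N\to\infty$. Fix $c\in(1,4)$ and $0<\epsilon<1-c/4$. There are two panels of independent units with these group EVIs, each with a common power envelope, with the following properties.*

*(a) In both panels, $\mathcal E=(c+o(1))\log N$, so that $P(\hat L=0)\to1$ under (2.2).*

*(b) For any $\tau$, one of the panels, possibly depending on $N$, has the following property with probability tending to one. It contains at least $N^{1-c/4-\epsilon}$ units from the lighter-tailed group and as many from the heavier-tailed group, such that $\tau$ is at least as large for each of the former as for each of the latter.*

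The ordering assumption of Wang et al. (2025) can therefore fail for every estimator, even when the records are almost four times as long as exact recovery requires.

### 3.3 Determining the number of groups and the resolution

For groups of proportional size, either of $\delta$ and $G$ can be used to find the other, well below the threshold for exact recovery.

Suppose every group has at least $\pi N$ members, with $\pi$ fixed and known. Let $\bar\xi_k$ be the mean of $k$ independent standard exponential variables. Since $\sqrt k\log\bar\xi_k$ is tight, we can fix $\omega$ with $P(\sqrt k|\log\bar\xi_k|>\omega/2)\le\pi/8$ for all $k$. Call $k\in\{1,2,4,\dots\}$, $k<T$, *resolving* if there are $G$ intervals, at mutual distance at least $3\omega/\sqrt k$, each containing at least $\pi N/2$ of the values $X_i(0,k)$. Put $\hat\delta=\omega/\sqrt{\hat k}$, where $\hat k$ is the smallest resolving $k$, or $1$ if there is none.

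**Proposition 1.** *In this setting, let Assumptions 1–3 hold and let $\mathcal E\to\infty$.*

*(a) Under (2.2), the number of clusters with at least $\pi N/2$ members equals $G$ with probability tending to one.*

*(b) If $G$ is known and $D\log T=o(N)$, then $P(\Delta/8\le\hat\delta\le\Delta)\to1$, and Theorems 1(a) and 2(a) hold with $\delta=\hat\delta$.*

## 4 Conclusion

For boundedly many groups with comparable, vanishing gaps, we obtained the optimal misclassification exponent and the threshold for exact recovery under unit-specific second-order behavior. Both are attainable without knowing that behavior, because units with similar Hill plots can pool their top order statistics. Ranking unit-wise estimates does not attain them in general.

The results are asymptotic. The grid and the numerical constants were chosen to keep the proofs short and have not been tuned for finite samples. We have not treated serial dependence, gaps of different orders, or the exact exponent for fixed gaps.

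## References

Blum, A. and T. Mitchell (1998). Combining labeled and unlabeled data with co-training. *Proceedings of COLT*, 92–100.

Boucheron, S. and M. Thomas (2015). Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics 9*, 2751–2792.

Cai, T. T. and M. G. Low (2005). On adaptive estimation of linear functionals. *Annals of Statistics 33*, 2311–2343.

Carpentier, A. and A. K. H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica 25*, 1133–1144.

Chen, L., M. Oesting, and C. Zhou (2025). Clustering tails in high dimension. arXiv:2506.19414.

Chen, L. and C. Zhou (2024). High-dimensional inference for extreme value indices. arXiv:2407.20491.

de Carvalho, M., R. Huser, and R. Rubio (2023). Similarity-based clustering for patterns of extreme values. *Stat 12*, e560.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Annals of Statistics 29*, 266–294.

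Dreveton, M., A. Gözeten, M. Grossglauser, and P. Thiran (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

Dupuis, D. J., S. Engelke, and L. Trapin (2023). Modeling panels of extremes. *Annals of Applied Statistics 17*, 498–517.

Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics 12*, 1079–1084.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics 3*, 1163–1174.

Ignatiadis, N., S. Saha, D. L. Sun, and O. Muralidharan (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association 118*. arXiv:1911.05970.

Lu, Y. and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

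Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae 4*, 191–231.

Wang, C., J. J. Cai, Y. Lin, and J. Schaumburg (2025). Clustering extreme value indices in large panels. Tinbergen Institute Discussion Paper TI 2025-029/III.

Yoshida, T., K. Momoki, and S. Kawano (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

## A Proofs of main results

Inequalities are claimed for sufficiently large $N$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. It is convenient to put envelopes on the scale of ranks. Let $b_i(x)=a_i(x/T)$ for $0<x<T$, with $b_i(x)=0$ for $x\le0$ and $b_i(x)=\infty$ for $x\ge T$. Then $b_i(\lambda x)\le b_i(x)/2$. The function $f_{ij}=(|\theta_i-\theta_j|-b_i-b_j)_+$ is nonincreasing and at most $B\Delta$, and $d_{ij}=\|f_{ij}\|$.

Set $V_{i,T+1}=1$. By the representation of Rényi (1953), the variables $\xi_{i,n}=n\log(V_{i,n+1}/V_{i,n})$, $n\le T$, are independent and standard exponential for each $i$. Let $\zeta_i(k',k'')$ be the logarithm of their mean over $k'<n\le k''$. From (2.1),
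$$
|X_i(k',k'')-\theta_i-\zeta_i(k',k'')|\le b_i(TV_{i,k''+1}). \tag{A.1}
$$
Let $\psi(x)=e^x-1-x$. If $\zeta$ is the logarithm of a mean of $n$ independent standard exponentials, Chernoff's bound and integration give
$$
P\big(n\psi(\zeta)\ge y\big)\le2e^{-y},\qquad \mathbb E\,e^{(1-\epsilon)n\psi(\zeta)}\le2/\epsilon\quad(0<\epsilon<1). \tag{A.2}
$$

We use three further lemmas. The first concerns Step 3.

**Lemma A.1.** *If $\delta\le\Delta$ and all but $n_0$ units satisfy $|\tilde\theta_i-\theta_i|\le\delta/10$, then $\hat L\le(G+1)n_0$.*

The second reduces the $N$ envelopes to boundedly many. Given $E$ and a fixed integer $m\ge3$, put
$$
K=36/\lambda,\qquad h=\frac{KE}{m\Delta^2},\qquad\kappa=4B\sqrt{K/m},\qquad\tilde d_{ij}^{\,2}=h\sum_{l=3}^mf_{ij}(lh)^2.
$$
A *type* is a maximal set of units that agree in $\theta_i$ and in the integers $\lfloor(m/\Delta)\min\{b_i(lh),B\Delta\}\rfloor$, $l=1,\dots,m$. Since $G\le B+1$, the number of types is bounded. For opposing $I,J$, let $d^*(I,J)=\|\max_{i\in I,j\in J}f_{ij}\|\ge d(I,J)$.

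**Lemma A.2.** *Let $I,J$ be opposing, each contained in one type. For all $i\in I$ and $j\in J$, we have $\tilde d_{ij}\le d_{ij}$ and $\min\{d^*(I,J),3\sqrt E\}\le\tilde d_{ij}+\kappa\sqrt E$.*

The third constructs records that carry no information about their group.

**Lemma A.3.** *Let $E\to\infty$ and $0<\Gamma=|\theta'-\theta|\to0$. Let the envelopes $a,a'$ satisfy the inequality in Assumption 1, and put $d^2=T\int_0^1(\Gamma-a-a')_+^2$. Suppose that $t,t'\ge0$ and $d+\eta\sqrt E\le t+t'=O(\sqrt E)$ for a fixed $\eta>0$. Then there are $F\in\mathcal F(\theta,a)$, $F'\in\mathcal F(\theta',a')$ and a probability measure $R$ with*
$$
F^{\otimes T}\ge e^{-t^2/2-o(E)}R,\qquad F'^{\otimes T}\ge e^{-t'^2/2-o(E)}R.
$$
*If $t=0$, the first factor can be replaced by $1-o(1)$, and likewise the second if $t'=0$.*

**Proof of Theorem 1(a).** We may assume $\epsilon<1/8$. We may also assume $E\le2\log N$, because the result for $E=2\log N$ already gives $\hat L=0$. Fix an integer $n$ with $2^n\ge20B^2$, and then $m$ so large that $\kappa\le\epsilon/2$ and $B^2K\lambda^{-n}/m\le\epsilon$. Put $E'=(1-\epsilon)E$. Note that $h/E\to\infty$ and $h\delta^2\to\infty$.

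*Part I. Biased units.* Let $I$ be the set of units in a given group with $b_i(h)>\delta/20$. For these units, $b_i(\lambda^{-n}h)\ge2^n\delta/20\ge B\Delta$. Hence $d_{ij}^2\le B^2\Delta^2\lambda^{-n}h\le\epsilon E$ for every $j$.

Let $J$ be another group with $|J|>Ne^{-E}$. If $|I|\ge Ne^{-E'}$, then for $E^*$ slightly below $E$ we have $|J|\ge Ne^{-E^*}$ and $z_{E^*}(I)\ge\sqrt{\epsilon E}\ge d(I,J)$. This contradicts $E\le\mathcal E$. So fewer than $GNe^{-E'}$ units have $b_i(h)>\delta/20$. In particular, $h<T$.

For $k\le h/2$, the binomial Chernoff bound gives $P(TV_{i,k+1}>h)\le e^{-h/8}\le e^{-E}$. The expected number of units biased at any such depth is therefore $O(Ne^{-E'})$.

*Part II. Irregular units.* The grid $\mathcal K$ extends to at least $2^{w^2}\delta^{-2}$, while $mh\delta^2\le2K\log N$. We can thus choose $k_l\in\mathcal K$ with $k_l=(l+o(1))h$ for $l=1,\dots,m-1$. Let $\mathcal B$ be the set of $l\in\{1,\dots,m-2\}$ with $(l+2)h<T$. For these $l$, put $\zeta_{il}=\zeta_i(k_l,k_{l+1})$, and let $\Psi_i=\sum_{l\in\mathcal B}(k_{l+1}-k_l)\psi(\zeta_{il})$. Call a unit $i$ of type $I$ *regular* if
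$$
|I|\ge Ne^{-E'},\qquad\Psi_i\le z_{E'}(I)^2/2,\qquad TV_{i,k_{l+1}+1}\le(l+2)h\ \text{ for all }l\in\mathcal B.
$$
The first condition fails for $O(Ne^{-E'})$ units. The third fails with probability at most $me^{-h/(8m)}\le me^{-E}$. In a type that satisfies the first condition, (A.2) bounds the expected number of violations of the second by
$$
|I|\,(2/\epsilon)^m\big(|I|e^{E'}/N\big)^{-(1-\epsilon)}\le(2/\epsilon)^mNe^{-(1-\epsilon)E'}.
$$
Fix a depth $k\le h/2$, and let $\mathcal X$ consist of the units that are irregular or biased at that depth. By Markov's inequality, $|\mathcal X|\le Ne^{-(1-3\epsilon)E}$ with probability tending to one.

*Part III. Regular units in one cell have the same EVI.* Suppose that regular units $i,j$ of opposing types $I,J$ share a signature at depth $k$. Since $\Psi_i\le E$, we have $\zeta_{il}=O(\Delta)$. As $\psi(x)\sim x^2/2$ at zero,
$$
h\sum_{l\in\mathcal B}\zeta_{il}^2\le z_{E'}(I)^2+o(E),
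$$
and similarly for $j$. These bounds are uniform over regular units.

Let $l\le m-2$ satisfy $f_{ij}((l+2)h)>0$. Then $l\in\mathcal B$, and both envelopes are below $B\Delta$ at $(l+2)h$. By (A.1), $X_i(k_l,k_{l+1})-X_j(k_l,k_{l+1})=O(\delta)$. The two corresponding integers in Step 1 thus differ by $O(w)$. Being congruent modulo $w^2$, they are equal, so the two values of $X$ differ by less than $\delta/w$. Applying (A.1) again,
$$
f_{ij}((l+2)h)\le|\zeta_{il}|+|\zeta_{jl}|+\delta/w.
$$
Minkowski's inequality now gives $\tilde d_{ij}\le z_{E'}(I)+z_{E'}(J)+o(\sqrt E)$.

Put $E''=(1-\epsilon/2)E$. Replacing $E'$ by $E''$ raises each $z$ by at least $\epsilon\sqrt{E/8}$. Since $\kappa\le\epsilon/2$, Lemma A.2 yields
$$
\min\{d(I,J),3\sqrt E\}\le z_{E''}(I)+z_{E''}(J)\le\sqrt{8E}.
$$
The minimum must then be $d(I,J)$. Thus $\mathcal E\le E''<E$, a contradiction.

*Part IV. Conclusion.* Lemma 1 now applies to $\mathcal X$ at each depth not exceeding $h/2$. This always includes $k^{(1)}$, and it includes $k^{(2)}$ when $E\ge\frac12\log N$. When $E<\frac12\log N$, the number of units that use $k^{(2)}$ is at most $MN^{1/4}\le Ne^{-E}$. In both cases, with probability tending to one, at most $200Ne^{-(1-3\epsilon)E}$ units have $|\tilde\theta_i-\theta_i|>\delta/10$. By Lemma A.1, $\hat L\le Ne^{-(1-4\epsilon)E}$. Since $\epsilon$ is arbitrary, the claim follows. □

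**Proof of Theorem 1(b).** We may assume that $\epsilon\le0.4$ is so small that $\nu=5Ne^{-(1+\epsilon)E}\to\infty$. Since $E\ge\mathcal E$, there are opposing $I,J$ with $d(I,J)\le z_E(I)+z_E(J)$. Let $E_1=(1+\epsilon/2)E$, $t=z_{E_1}(I)$ and $t'=z_{E_1}(J)$. Then
$$
d(I,J)\le\sqrt{8E},\qquad d(I,J)+\epsilon\sqrt E/2\le t+t'=O(\sqrt E). \tag{A.3}
$$

*Part I. Marked units.* This part uses only (A.3) and $\epsilon\le0.4$. Fix $m$ with $\kappa\le\epsilon/4$. Choose $I'\subset I$ and $J'\subset J$, each within one type and each containing a fixed positive fraction of the original set. By Lemma A.2 and $\sqrt8+\kappa<3$,
$$
d^*(I',J')\le d(I,J)+\kappa\sqrt E\le t+t'-\epsilon\sqrt E/4.
$$
Apply Lemma A.3 to $a=\min_{i\in I'}a_i$ and $a'=\min_{j\in J'}a_j$, for which $d=d^*(I',J')$. Give the units in $I'$ the law $F$, those in $J'$ the law $F'$, and all others exact Pareto laws.

Let $q,q'$ be at most the two factors in Lemma A.3. We may generate each record in $I'$ from $R$ with probability $q$, and from a residual law otherwise. Do the same in $J'$ with probability $q'$. Call the units drawn from $R$ *marked*, and let $n_1,n_2$ be their numbers in $I'$ and $J'$. Condition on the data, the set of marked units and the positions of all unmarked units. All marked records have the same law, so the set $S$ of positions of the marked units of $I'$ is uniform among the $n_1$-subsets of the $n_1+n_2$ marked positions.

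*Part II. Counting.* Both $|I'|e^{-t^2/2}$ and $|J'|e^{-t'^2/2}$ are of order $Ne^{-E_1}$. We may therefore take $q=\nu/|I'|$ and $q'=\nu/|J'|$, so that $n_1,n_2=(1+o_P(1))\nu$.

If $L\le\nu/5$, then the marked positions of some estimated cluster differ from $S$ in at most $\nu/5$ places. Such a cluster has at least $n_1-\nu/5$ marked positions, and at most two clusters are that large. Hence $S$ lies in a family, determined by the conditioning, of at most $\exp\{(2+o(1))\nu H(0.1)\}$ sets, where $H$ is the binary entropy. The total number of candidates for $S$ is $\exp\{(2+o(1))\nu\log2\}$. Since $H(0.1)<\log2$, we obtain $P(L\le\nu/5)\to0$. □

**Proof of Theorem 2.** (a) Suppose $\mathcal M\ge\epsilon\sqrt{\log N}$. Because $z_E(I)\le\sqrt{2\log|I|}+\sqrt{2(E-\log N)_+}$, definition (2.4) gives $\mathcal E\ge(1+\epsilon^2/8)\log N$. Apply Theorem 1(a) with this lower bound as $E$. The size condition is automatic, and we get $\hat L<1$ with probability tending to one.

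(b) Put $E=\log N$, and suppose $\mathcal M\le-\epsilon\sqrt E$ with $\epsilon\le0.4$. Let $I,J$ attain $\mathcal M$, with $|I|\le|J|$. Then $z_E(J)\ge\epsilon\sqrt E/2$, and (A.3) holds with
$$
t=\big(z_E(I)-\epsilon\sqrt E/4\big)_+,\qquad t'=z_E(J)-\epsilon\sqrt E/4.
$$
Mark units as in the preceding proof, with $q,q'$ equal to the factors in Lemma A.3. Then $\mathbb En_2\ge N^{\epsilon^2/32-o(1)}$. The same bound holds for $n_1$ if $t>0$, while $q=1-o(1)$ if $t=0$. So $P(n_1\ge1)\to1$ and $n_2\to\infty$ in probability. An estimated partition is correct for at most two values of $S$. The conditional probability of $L=0$ is therefore at most $2/\binom{n_1+n_2}{n_1}$, which tends to zero in probability. □

**Proof of Theorem 3.** Let $x_0=8c\log N/\Delta^2=o(T)$. For a fixed $r\ge1$, define
$$
a(s)=\frac\Delta2\Big(\frac{c_rTs}{x_0}\Big)^r,\qquad a'(s)=\frac\Delta2\Big(\frac{c_{1/r}Ts}{x_0}\Big)^{1/r}.
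$$
With either envelope common to all units, $d^2=8c\log N$. Part (a) follows from (3.1) and Theorem 1(a).

For one unit with each envelope, the squared distance is
$$
d_\times^2=8c\log N\int_0^\infty\Big(1-\tfrac12(c_ry)^r-\tfrac12(c_{1/r}y)^{1/r}\Big)_+^2dy.
$$
As $r\to\infty$, we have $c_r\to1$ and $c_{1/r}^{1/r}\to1$. The integrand therefore tends to $1/4$ for $y<1$ and to $0$ for $y>1$. It is bounded by $\mathbb 1\{y\le6\}$, so we can fix $r$ with $d_\times^2\le(2c+\epsilon)\log N$.

Apply Lemma A.3 twice, with $E=\log N$ and $t=t'=\sqrt{(c/2+\epsilon)\log N}$. We obtain $P_1\in\mathcal F(\vartheta_1,a)$ and $P_2'\in\mathcal F(\vartheta_2,a')$, whose records have a common component $R$. We also obtain $P_1'\in\mathcal F(\vartheta_1,a')$ and $P_2\in\mathcal F(\vartheta_2,a)$, with a common component $R'$. All four weights are at least $q=N^{-c/4-\epsilon/2-o(1)}$. The first panel uses $P_1,P_2$ for its two groups, and the second uses $P_1',P_2'$.

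Let $\mu,\mu'$ be medians of $\tau$ under $R,R'$, and suppose $\mu\ge\mu'$. In the first panel, each unit of group 1 has $\tau\ge\mu$ with probability at least $q/2$. Each unit of group 2 has $\tau\le\mu'$ with probability at least $q/2$. Binomial concentration gives (b). If $\mu<\mu'$, the same argument applies to the second panel. □

**Proof of Proposition 1.** (a) Theorem 1(a) gives $\hat L=o_P(N)$. When $\hat L<\pi N/2$, each group yields one cluster with more than $\pi N/2$ members, and every other cluster has at most $\hat L$ members.

(b) Let $k^*$ be the smallest power of two with $\omega/\sqrt{k^*}\le\Delta/5$. Then $\omega/\sqrt{k^*}>\Delta/8$. Use Part I of the proof of Theorem 1(a), with $\delta=\Delta$ and $E=\min\{\mathcal E,2\log N\}$. It shows that $k^*\le h/2<T$ and that all but $o_P(N)$ units have $a_i(V_{i,k^*+1})\le\Delta/20\le\omega/(2\sqrt{k^*})$.

By Chebyshev's inequality and a union bound, outside an event of probability $O(D\log T/N)$, at most $\pi N/5$ units have $|\zeta_i(0,k)|>\omega/(2\sqrt k)$, for every power of two $k\le k^*$. By (A.1), with probability tending to one, for each such $k$ all but $\pi N/4$ units satisfy $|X_i(0,k)-\theta_i|\le\omega/\sqrt k$.

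On this event, the intervals $\vartheta_g\pm\omega/\sqrt{k^*}$ show that $k^*$ is resolving. If any $k\le k^*$ is resolving, each of its intervals contains a unit satisfying the last inequality. These $G$ units have values $\theta_i$ at least $\omega/\sqrt k$ apart, so $\Delta\ge\omega/\sqrt k$. Hence $\Delta/8\le\hat\delta\le\Delta$. There are at most seven possible values of $\hat\delta$ in this range. A union bound over them, with $B$ replaced by $\max\{B,8\}$, completes the proof. □

## B Proofs of auxiliary lemmas

**Proof of Lemma 1.** The signature of unit $i$ at depth $k$ is a function of $V_{i,k+1},\dots,V_{i,T}$, and hence of $\xi_{i,k+1},\dots,\xi_{i,T}$. It is therefore independent of $\zeta_i(0,k)$.

Fix a sign and let $q=P(\pm\zeta_i(0,k)>\delta/20)$. At depth $k^{(1)}$, the central limit theorem gives $q\to1-\Phi(1/20)<0.485$. At depth $k^{(2)}$, (A.2) and $\psi(x)\ge x^2/3$ for $|x|\le1$ give $q\le2\exp(-\sqrt{\log N}/1200)$.

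Fix a signature. Let $C$ be its cell, let $\mu=\mathbb E|C|$, and put
$$
W=\sum_{i\in C}\big(\mathbb 1\{\pm\zeta_i(0,k)>\delta/20\}-0.49\big).
$$
By the independence just noted, $\mathbb EW\le-\mu/200$. By Assumption 3, $\operatorname{Var}W\le D\mu$. Thus $P(W\ge0)\le200^2D/\mu$. Markov's inequality also gives $P(|C|\ge N^{1/4})\le\mu N^{-1/4}$ and $P(W\ge0,\ C\ne\emptyset)\le q\mu$. Taking geometric means,
$$
P(W\ge0,\ |C|\ge N^{1/4})\le200\sqrt{DN^{-1/4}},\qquad P(W\ge0,\ C\ne\emptyset)\le200\sqrt{Dq}.
$$
Use the first bound at depth $k^{(1)}$ and the second at depth $k^{(2)}$. Both are $o(1/M)$. So, with probability tending to one, $W<0$ for both signs in every cell that is counted.

On this event, consider a counted cell in which at most $1\%$ of the members lie in $\mathcal X$. The other members share a value $\vartheta$ and are not biased. By (A.1), fewer than half of the values $X_j(0,k)$ in the cell exceed $\vartheta+\delta/10$, and fewer than half fall below $\vartheta-\delta/10$. The vote is then within $\delta/10$ of $\vartheta$, and can be wrong only for members of $\mathcal X$. Any other counted cell $C$ has $|C|<100|C\cap\mathcal X|$. Summing over cells proves the lemma. □

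**Proof of Lemma A.1.** Call a unit accurate if $|\tilde\theta_i-\theta_i|\le\delta/10$. Accurate values from different groups are at least $4\delta/5$ apart, while a widened interval has length $3\delta/5$. So a cluster contains accurate units from at most one group.

Take a group with more than $n_0$ accurate units, and consider the first round in which one of them is assigned. The interval chosen in that round contains more than $n_0$ unassigned values. It therefore contains an accurate one, which must come from this group. The widened interval then contains all accurate values of the group. Deleting the inaccurate units and the groups with at most $n_0$ accurate units makes the two partitions agree. □

**Proof of Lemma A.2.** The inequality $\tilde d_{ij}\le d_{ij}$ holds because $f_{ij}$ is nonincreasing. Let $f=\max_{i'\in I,j'\in J}f_{i'j'}$. If $f(mh)=0$, then $\int_0^{mh}f^2=d^*(I,J)^2$. Otherwise, Assumption 1 gives $f\ge\Delta/2$ on $(0,\lambda mh]$, so the integral is at least $\lambda KE/4=9E$. In the other direction, monotonicity gives
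$$
\int_0^{mh}f^2\le3hB^2\Delta^2+h\sum_{l=3}^mf(lh)^2.
$$
Truncating the envelopes at $B\Delta$ does not change any $f_{i'j'}$. The definition of types therefore yields $f(lh)\le f_{ij}(lh)+2\Delta/m$. By Minkowski's inequality, the square root of the integral is at most
$$
\tilde d_{ij}+B\sqrt{3KE/m}+2\sqrt{KE}/m\le\tilde d_{ij}+\kappa\sqrt E.\qquad\square
$$

**Proof of Lemma A.3.** By symmetry, assume $\theta<\theta'$. Let $b,b'$ be the envelopes on the scale of ranks, let $f=(\Gamma-b-b')_+$, and put $h_0=\eta^2E/\Gamma^2$. If $x>0$ and $f(x)>0$, then $d^2\ge\lambda x\Gamma^2/4$. Since $d^2=O(E)$, there is a fixed $C>1$ with $f((C-1)h_0)=0$.

*Construction.* For $x>0$, write $\bar x=\min\{x,Ch_0\}-h_0$ and set
$$
\varphi_0(x)=\theta+\min\{b(\bar x),\Gamma\},\qquad\varphi_1(x)=\max\{\theta'-b'(\bar x),\varphi_0(x)\},\qquad\varphi_*=\frac{t'\varphi_0+t\varphi_1}{t+t'}.
$$
Then $\varphi_1(x)-\varphi_0(x)=f(\bar x)$, so $\|\varphi_1-\varphi_0\|^2=h_0\Gamma^2+d^2\le(t+t')^2$. All three functions take values in $[\theta,\theta']$ and are constant on $(0,h_0]$. On $[Ch_0,\infty)$ they equal a common constant $\theta_*$.

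For each of these functions $\varphi$, let $Y$ have the distribution function
$$
u_\varphi(x)=\exp\Big(-\int_x^Te^{\theta_*-\varphi(y)}\frac{dy}y\Big),\qquad0<x\le T,
$$
and let $F_\varphi$ be the law of $(T/Y)^{\exp(\theta_*)}$. A change of variables shows that (2.1) holds with $p(u_\varphi(x))=\varphi(x)$. The function $e^{\theta_*-\varphi}-1$ is $O(\Gamma)$ and vanishes beyond $Ch_0$. Hence
$$
Tu_\varphi(x)/x\to1\quad\text{uniformly in }h_0\le x\le T. \tag{B.1}
$$
In particular, $Tu_\varphi(x)\ge\bar x$ for all $x\le T$. Since $|\varphi_0(x)-\theta|\le b(\bar x)$ and $|\varphi_1(x)-\theta'|\le b'(\bar x)$, it follows that $F=F_{\varphi_0}\in\mathcal F(\theta,a)$ and $F'=F_{\varphi_1}\in\mathcal F(\theta',a')$.

*Likelihood ratios.* Let $g=\varphi_*-\varphi_0$, so that $0\le g\le\Gamma$ and $\|g\|\le t$. Under $F_{\varphi_*}$, the variable $u=u_{\varphi_*}(Y)$ is uniform. Write $g(Y)=\tilde g(u)$, and let $(\mathcal Hv)(u)=\int_u^1v(s)\,ds/s$. The log-likelihood ratio of $F_{\varphi_*}$ to $F$ for one observation is
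$$
\ell=-\tilde g+\mathcal H(e^{\tilde g}-1)=\mathcal H\tilde g-\tilde g+\mathcal H\psi(\tilde g).
$$
The operator $\mathcal H$ preserves integrals over $(0,1)$, by Fubini's theorem. Its norm on $L^2(0,1)$ is at most $2$, by Hardy's inequality. As $0\le\psi(\tilde g)\le\tilde g$, we get
$$
\mathbb E\ell=\big(\tfrac12+o(1)\big)\mathbb Eg(Y)^2,\qquad\mathbb E\ell^2\le25\,\mathbb Eg(Y)^2.
$$
By (B.1), the density of $Y$ is $(1+o(1))/T$ on $[h_0,T]$, and $TP(Y\le h_0)\le(1+o(1))h_0$. Since $g$ is constant on $(0,h_0]$, this gives $T\,\mathbb Eg(Y)^2\le(1+o(1))t^2$.

Let $Q=F_{\varphi_*}^{\otimes T}$. Under $Q$, the variable $\log(dQ/dF^{\otimes T})$ thus has mean at most $t^2/2+o(E)$ and variance $O(E)$. The same argument with $g=\varphi_*-\varphi_1$, using $\psi(\tilde g)\le|\tilde g|$, gives the corresponding bounds for $F'$ and $t'$. Let $\Omega$ be the event that neither log-likelihood ratio exceeds its mean by more than $E^{3/4}$. By Chebyshev's inequality, $Q(\Omega)\to1$, and $R=Q(\cdot\mid\Omega)$ satisfies both claimed inequalities. Finally, if $t=0$, then $F^{\otimes T}=Q\ge Q(\Omega)R$, and likewise if $t'=0$. □
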